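# A Short Regret Analysis for Contextual Bandits with Knapsacks in the Small Budget Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the Adaptive and Universal Primal–Dual algorithm (AUPD) of Guo & Liu (2025) for stochastic contextual bandits with knapsacks. For horizon $T$ and budget $B=\Omega(\sqrt T)$, their main theorem bounds the regret by $\tilde O((1+\frac{\nu^*}{\delta b})\sqrt T)$ under strict feasibility and by $\tilde O(\sqrt T+\frac{\nu^*}{\sqrt b}T^{3/4})$ in general. Here $\nu^*$ is the benchmark reward per round, $b=B/T$, and $\delta b$ is the feasibility margin. We give one elementary argument, about a page long, that proves both bounds. It shows that the unmodified algorithm has regret $\tilde O((1+\frac{\nu^*}{b})\sqrt T)$ with or without strict feasibility. The loss from stopping early is at most linear in the final queue length, while the drift inequality supplies a negative quadratic in the same quantity. Completing the square eliminates the queue, so no stability analysis is needed.

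## 1 Introduction

In contextual bandits with knapsacks (CBwK), each action earns a reward and draws on $K$ limited resources. Play ends after $T$ rounds, or earlier if a resource runs out. A learner can therefore lose reward by choosing poor actions and by stopping too soon. The second loss is delicate when the budget $B$ is as small as $\sqrt T$.

Guo & Liu (2025) designed AUPD for this regime and bounded the two losses separately. To control early stopping, they show that the algorithm's virtual queues stay short. This takes two arguments. A second-moment estimate covers the general case. Under strict feasibility, a negative drift for the queue norm is combined with an exponential-moment lemma in the style of Hajek (1982). This leads us to ask:

*Does the regret guarantee of AUPD require short queues at all?*

It does not. Our contributions are the following.

**Analysis:** We add the two losses on each sample path before estimating them. A long final queue allows early stopping, but it also certifies a reward surplus that pays for the lost rounds. The proof uses one conditional expectation, two telescoping sums, and the maximum of a quadratic. It invokes no outside lemma.

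**Theoretical Results:** The resulting bound implies both parts of Theorem 1 of Guo & Liu (2025), with the same algorithm, tuning and oracles. It also removes the factor $1/\delta$ from one part and the $T^{3/4}$ rate from the other (Table 1).

| Analysis of AUPD | Regret | Strict feasibility | Treatment of the queues |
|---|---|---|---|
| Guo & Liu (2025) | $\tilde O((1+\frac{\nu^*}{\delta b})\sqrt T)$ | Assumed | Negative drift, exponential moments |
| Guo & Liu (2025) | $\tilde O(\sqrt T+\frac{\nu^*}{\sqrt b}T^{3/4})$ | Not assumed | Second moment |
| This paper | $\tilde O((1+\frac{\nu^*}{b})\sqrt T)$ | Not assumed | Eliminated pathwise |

Table 1: Regret guarantees for AUPD.

### Related Work

**Online allocation: paying for early stopping.** The closest argument is the proof of Theorem 1 of Balseiro et al. (2023). They avoid a separate bound on the stopping time by comparing the dual iterates with a multiple of the unit vector of the depleted resource. Our completion of the square is the Euclidean form of this idea, which we credit to them. Their theorem does not cover AUPD, since it assumes a void action and reward and consumption functions that are revealed before acting. Its optimized bound is also of order $\sqrt T/b$, which is linear in $T$ when $B=\Theta(\sqrt T)$.

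**Lyapunov optimization: keeping the final queue.** Our drift computation is the standard drift-plus-penalty one (Neely, 2010). Inequalities that keep the final queue alongside the objective appear in Neely (2014) and Sinha & Vaze (2024). Sarkar & Sinha (2026) use them for contextual bandits without hard stopping. We take two observations from Guo & Liu (2025) and reprove them below: the squared queue increments sum to $O(KB)$, and the final queue controls the number of lost rounds.

**CBwK: other algorithms.** Pricing the budget at the rate $\nu^*/b$ is familiar from Agrawal & Devanur (2016), whose algorithm estimates this ratio. Here it appears only in the analysis. Chzhen et al. (2023) handle budgets of order $\sqrt T$ under strict feasibility. For soft constraints and a known context distribution, Guo et al. (2025) obtain $\tilde O(\sqrt T)$ regret and violation without strict feasibility. Ben Yahmed (2026) matches those rates by solving an optimistic linear program in every round, and obtains $\tilde O((1+\nu^*/b)\sqrt T)$ regret for that algorithm under hard stopping. Thus the rate itself is known. We are not aware of an earlier proof that AUPD attains it without strict feasibility.

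## 2 Stochastic Contextual Bandits with Knapsacks

We use the model of Guo & Liu (2025). The context set $\mathcal X$ is countable, the action set $\mathcal A$ is finite, and each of the $K$ resources has budget $B>0$. Write $b=B/T$ and $\boldsymbol b=(b,\dots,b)$. In round $t$ the learner sees a context $x_t$, picks an action $a_t$, and observes a noisy reward and a noisy cost vector. Let $\mathcal F_t$ denote the history through round $t$.

**Assumption 1** *Each context $x_t$ is drawn from a fixed distribution $(p_x)$, independently of $\mathcal F_{t-1}$. In context $x$, action $a$ has mean reward $r(x,a)\in[0,1]$ and mean cost $\boldsymbol c(x,a)\in[0,1]^K$.*

As in equation (8) of Guo & Liu (2025), the last round played is

$$\tau=\min\Big\{s\le T:\ \sum_{t=1}^{s}c^{(k)}(x_t,a_t)\ge B\ \text{ for some }k\Big\},\tag{1}$$

with $\tau=T$ if the set is empty. Appendix B treats the variant in which the noisy costs are charged instead.

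**Regret:** The benchmark is the following program over randomized policies, where each $\pi(x,\cdot)$ is a distribution on $\mathcal A$:

$$\nu^*=\max_\pi\ \sum_{x,a}p_x\pi(x,a)\,r(x,a)\quad\text{s.t.}\quad\sum_{x,a}p_x\pi(x,a)\,\boldsymbol c(x,a)\le\boldsymbol b.\tag{2}$$

The program must be feasible for $\nu^*$ to be defined, and we let $\pi^*$ be an optimal solution. The regret is

$$\mathrm{Regret}(T)=T\nu^*-\mathbb E\Big[\sum_{t=1}^{\tau}r(x_t,a_t)\Big].$$

Forfeiting the reward of round $\tau$ would add at most $1$.

**Learning Oracles:** From past feedback, the oracles produce estimates $\hat r_t(x,a)\in[0,1]$ and $\check{\boldsymbol c}_t(x,a)\in[0,1]^K$ with confidence widths $\varepsilon_t(x,a)$.

**Assumption 2** *There are a number $U=O(\sqrt T\log T)$ and an event $\mathcal E$ of probability at least $1-T^{-2}$ on which, for all $t,x,a,k$,*

$$0\le\hat r_t(x,a)-r(x,a)\le2\varepsilon_t(x,a),\qquad 0\le c^{(k)}(x,a)-\check c^{(k)}_t(x,a)\le2\varepsilon_t(x,a),$$

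*and $\sum_{t=1}^{\tau}\varepsilon_t(x_t,a_t)\le U$.*

## 3 The AUPD Algorithm

AUPD keeps one virtual queue for each resource and uses the queue lengths as prices. Below, $[\cdot]^+$ is the coordinatewise positive part and $\|\cdot\|$ is the Euclidean norm.

---

**Algorithm 1** AUPD (Guo & Liu, 2025)

Set $\boldsymbol Q_1=\boldsymbol 0$ and $V=b\sqrt T$. For $t=1,\dots,\tau$:

1. Observe $x_t$ and play
$$a_t\in\arg\max_{a\in\mathcal A}\ V\hat r_t(x_t,a)-\langle\boldsymbol Q_t,\check{\boldsymbol c}_t(x_t,a)\rangle.\tag{3}$$
2. Pass the feedback to the oracles and set
$$\boldsymbol Q_{t+1}=[\boldsymbol Q_t+\boldsymbol g_t]^+,\qquad\text{where }\boldsymbol g_t=\check{\boldsymbol c}_t(x_t,a_t)-\boldsymbol b.\tag{4}$$

---

We analyze every $V>0$, so the unit ranges in Section 2 lose no generality. If rewards lie in $[0,R]$ and costs in $[0,C]$ for constants $R,C$, divide rewards by $R$, divide costs and budgets by $C$, and replace $V$ by $VR/C^2$. The actions stay the same, and $U$ and the regret change by constant factors.

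## 4 Main Results

As in Guo & Liu (2025), the order notation treats $K$ as a constant.

**Theorem 1** *Let $Z=\nu^*/b$. Under Assumptions 1 and 2, AUPD with any parameter $V>0$ satisfies*

$$\mathrm{Regret}(T)\le2(1+Z)U+\frac{VZ^2}{2}+\frac{2K(B+1)}{V}+1.\tag{5}$$

*In particular, for $V=b\sqrt T$ and $B\ge1$,*

$$\mathrm{Regret}(T)=\tilde O\Big(\Big(1+\frac{\nu^*}{b}\Big)\sqrt T\Big).\tag{6}$$

**Remark 1** *The bound (6) implies both parts of the main theorem of Guo & Liu (2025). Their strict feasibility assumption asks for a policy whose expected cost is at most $(1-\delta)\boldsymbol b$ for some $\delta\in(0,1]$. Since $\delta\le1$, (6) gives*

$$\mathrm{Regret}(T)=\tilde O\Big(\Big(1+\frac{\nu^*}{\delta b}\Big)\sqrt T\Big).$$

*For the general case, $B=\Omega(\sqrt T)$ means $1/\sqrt b=O(T^{1/4})$. Hence $\sqrt T/b=O(T^{3/4}/\sqrt b)$, and (6) gives*

$$\mathrm{Regret}(T)=\tilde O\Big(\sqrt T+\frac{\nu^*}{\sqrt b}T^{3/4}\Big).$$

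*When $T\nu^*=\Theta(B)$, the bound (6) is $\tilde O(\sqrt T)$ with no feasibility margin.*

**Remark 2** *One cannot prove (6) by showing that AUPD stops late. Take one context, one resource, exact oracles and $b=1/2$. Let the two actions have (reward, cost) pairs $(\frac12,\frac12)$ and $(1,\frac12+\frac12T^{-1/4})$. A feasible policy must always play the first, so $\nu^*=1/2$. Since $Q_t<T^{3/4}/2$ for $t\le T$, the second action leads in (3) by $\sqrt T/4-Q_tT^{-1/4}/2>0$ and is always played. Thus $\tau=\lceil T/(1+T^{-1/4})\rceil$, and the loss from stopping is $\nu^*(T-\tau)=\Theta(T^{3/4})$. The total regret is small only because of the extra reward collected beforehand.*

## 5 Theoretical Analysis

We abbreviate $r_t=r(x_t,a_t)$, $\boldsymbol c_t=\boldsymbol c(x_t,a_t)$ and $\varepsilon_t=\varepsilon_t(x_t,a_t)$. Both parts of the regret will be expressed through the final queue length

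$$q=\|\boldsymbol Q_{\tau+1}\|.$$

### 5.1 Regret Decomposition

Let $Y_t$ be the Lagrangian value of $\pi^*$ at the current context and prices:

$$Y_t=\sum_a\pi^*(x_t,a)\Big[r(x_t,a)-\frac1V\langle\boldsymbol Q_t,\boldsymbol c(x_t,a)-\boldsymbol b\rangle\Big].$$

The vector $\boldsymbol Q_t\ge\boldsymbol 0$ is determined by $\mathcal F_{t-1}$, the context $x_t$ is independent of $\mathcal F_{t-1}$, and $\pi^*$ is feasible for (2) with value $\nu^*$. Hence $\mathbb E[Y_t\mid\mathcal F_{t-1}]\ge\nu^*$. The event $\{t\le\tau\}$ also belongs to $\mathcal F_{t-1}$. Multiplying by its indicator, taking expectations and summing over $t\le T$ gives $\mathbb E[\sum_{t\le\tau}Y_t]\ge\nu^*\mathbb E[\tau]$. Therefore

$$\mathrm{Regret}(T)\le\mathbb E[G],\qquad G=\underbrace{\sum_{t=1}^{\tau}(Y_t-r_t)}_{\text{before stopping}}+\underbrace{\nu^*(T-\tau)}_{\text{after stopping}}.\tag{7}$$

It remains to bound $G$ on each sample path.

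### 5.2 Regret Before Stopping

The first lemma comes from telescoping $\|\boldsymbol Q_t\|^2$ and keeping the final term. The short computation is in Appendix A.

**Lemma 1** *On $\mathcal E$,*

$$\sum_{t=1}^{\tau}(Y_t-r_t)\le2U+\frac{K(B+1)}{V}-\frac{q^2}{2V}.$$

### 5.3 Regret After Stopping

The second lemma comes from telescoping the queue of the exhausted resource.

**Lemma 2** *On $\mathcal E$, we have $\nu^*(T-\tau)\le Z(q+2U)$.*

*Proof.* This is clear if $\tau=T$. Otherwise, some resource $k$ is exhausted in round $\tau$. By (4), $g_t^{(k)}\le Q^{(k)}_{t+1}-Q^{(k)}_t$, so

$$bT=B\le\sum_{t=1}^{\tau}c_t^{(k)}\le\sum_{t=1}^{\tau}\big(b+g_t^{(k)}+2\varepsilon_t\big)\le b\tau+q+2U.$$

Subtract $b\tau$ and multiply by $Z=\nu^*/b$. ∎

**Proving Theorem 1:** Add Lemmas 1 and 2. The terms involving $q$ satisfy

$$Zq-\frac{q^2}{2V}=\frac{VZ^2}{2}-\frac{(q-VZ)^2}{2V}\le\frac{VZ^2}{2}.$$

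So on $\mathcal E$, however large $q$ may be,

$$G\le2(1+Z)U+\frac{VZ^2}{2}+\frac{K(B+1)}{V}.$$

Off $\mathcal E$ a crude estimate suffices. Each queue grows by at most $1$ per round, so $Q_t^{(k)}\le T$. This gives $Y_t\le1+KB/V$ and $G\le T(1+KB/V)$. Since $\mathbb P(\mathcal E^c)\le T^{-2}$, these paths contribute at most $1+KB/V$ to $\mathbb E[G]$. Together with (7), this proves (5).

Now let $V=b\sqrt T=B/\sqrt T$ and $B\ge1$. Then $VZ^2=\nu^*Z\sqrt T\le Z\sqrt T$ and $(B+1)/V\le2\sqrt T$, so

$$\mathrm{Regret}(T)\le2(1+Z)U+\Big(\frac Z2+4K\Big)\sqrt T+1.$$

As $U=\tilde O(\sqrt T)$, this proves (6). ∎

## 6 Conclusions

The two regret bounds of Guo & Liu (2025) follow from a single pathwise inequality once the negative term in the drift is kept. The argument needs no queue stability and no feasibility margin. It shows that AUPD, as originally tuned, has regret $\tilde O((1+\nu^*/b)\sqrt T)$ whenever the benchmark program is feasible.

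## A Proof of Lemma 1

On $\mathcal E$ we have $r\le\hat r_t$ and $\boldsymbol c\ge\check{\boldsymbol c}_t$. Since $\boldsymbol Q_t\ge\boldsymbol 0$ and $a_t$ maximizes (3),

$$Y_t\le\max_a\Big[\hat r_t(x_t,a)-\frac1V\langle\boldsymbol Q_t,\check{\boldsymbol c}_t(x_t,a)-\boldsymbol b\rangle\Big]\le r_t+2\varepsilon_t-\frac1V\langle\boldsymbol Q_t,\boldsymbol g_t\rangle.\tag{8}$$

If $b>1$, the queues stay at zero, and summing (8) proves the lemma. Assume from now on that $b\le1$.

By (4), $\|\boldsymbol Q_{t+1}\|^2\le\|\boldsymbol Q_t+\boldsymbol g_t\|^2$, that is,

$$-2\langle\boldsymbol Q_t,\boldsymbol g_t\rangle\le\|\boldsymbol Q_t\|^2-\|\boldsymbol Q_{t+1}\|^2+\|\boldsymbol g_t\|^2.$$

Substituting in (8) and summing, with $\boldsymbol Q_1=\boldsymbol 0$, gives

$$\sum_{t=1}^{\tau}(Y_t-r_t)\le2U-\frac{q^2}{2V}+\frac1{2V}\sum_{t=1}^{\tau}\|\boldsymbol g_t\|^2.$$

By (1), less than $B$ of each resource is used before round $\tau$, so $\sum_{t\le\tau}c_t^{(k)}\le B+1$. Also, $(u-b)^2\le|u-b|\le u+b$ for $u\in[0,1]$. Taking $u=\check c_t^{(k)}(x_t,a_t)\le c_t^{(k)}$ yields

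$$\sum_{t=1}^{\tau}\|\boldsymbol g_t\|^2\le\sum_{k=1}^K\sum_{t=1}^{\tau}\big(c_t^{(k)}+b\big)\le K(2B+1)\le2K(B+1).\qquad∎$$

## B Budgets Charged with Noisy Costs

This appendix is not needed for Theorem 1. Suppose that $\tau$ is defined by (1) with the observed costs $\mathcal C_t^{(k)}$ in place of their means. Suppose also that, given $(\mathcal F_{t-1},x_t,a_t)$, the noise $\mathcal C_t^{(k)}-c_t^{(k)}$ has mean zero and variance at most a constant $\sigma^2$. Let

$$D=\max_k\ \max_{s\le\tau}\Big|\sum_{t=1}^{s}\big(\mathcal C_t^{(k)}-c_t^{(k)}\big)\Big|.$$

Doob's inequality states that $\mathbb E[\max_{s\le T}M_s^2]\le4\,\mathbb E[M_T^2]$ for a square-integrable martingale $M$. Applying it to each of the $K$ stopped noise sums gives $\mathbb E[D^2]\le4K\sigma^2T$, so $\mathbb E[D]\le2\sigma\sqrt{KT}$.

We still have $\{t\le\tau\}\in\mathcal F_{t-1}$, so (7) holds. The stopping rule entered the proof in only two other places:

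- In Appendix A, the upper bound on consumption becomes $\sum_{t\le\tau}c_t^{(k)}\le B+1+D$.
- In Lemma 2, the exhausted resource now satisfies $\sum_{t\le\tau}c_t^{(k)}\ge B-D$.

The right side of (5) therefore grows by at most $(Z+\frac K{2V})\,\mathbb E[D]$. For $V=b\sqrt T$, this is at most $2\sigma Z\sqrt{KT}+\sigma K^{3/2}/b$, which is $O((1+Z)\sqrt T)$ when $B=\Omega(\sqrt T)$. Hence (6) and both bounds in Remark 1 also hold for this stopping rule in the small budget regime.
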